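# SHARP EFFICIENCY BOUNDS FOR SAMPLE AVERAGE SOLUTIONS OF STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected regret of the sample average solution to a stochastic program with a fixed feasible set is compared, in the local asymptotic minimax sense, with that of the best possible procedure. Under entropy and moment conditions on the nearly optimal decisions, but without convexity, smoothness or uniqueness, the sample solution loses at most a factor $3.676\ldots$, and $11.09\ldots$ times as many observations make up the loss. Both numbers become $2$ in the setting of the non-normal limit theory of King and Rockafellar. There we assume a Lipschitz integrand with more than two moments, differentiable in quadratic mean, and a second-order expansion of the optimal value under linear perturbations. The bounds hold in every dimension, and examples of growing dimension show that none of the constants can be lowered.

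**Keywords:** stochastic programs, sample average approximation, regret, local asymptotic minimax, directional derivatives.

## 1. Introduction

When the distribution $P$ in a stochastic program

$$\text{minimize } F_P(x)=\int h(x,s)\,P(ds)\ \text{ over all } x\in C \tag{1.1}$$

is known only through independent observations $\mathbf s_1,\dots,\mathbf s_\nu$, one usually acts on a solution $\mathbf x^\nu$ to the sample problem

$$\text{minimize } \overline{\mathbf h}^{\nu}(x)=\frac1\nu\sum_{i=1}^\nu h(x,\mathbf s_i)\ \text{ over all } x\in C. \tag{1.2}$$

For regular unconstrained problems, $\mathbf x^\nu$ is consistent, has a limit distribution, and is asymptotically unimprovable. King and Rockafellar [8] carried the first two facts over to constrained and nonsmooth problems. They showed that $\sqrt\nu(\mathbf x^\nu-x^*)$ converges in distribution to $u(\mathbf w)$, where $\mathbf w$ is Gaussian and $u$ is a directional derivative of the solution mapping. Our subject is the third fact. When $u$ is nonlinear the classical theory of efficiency does not apply, and the sample solution can be beaten. We determine by how much.

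The *regret* of a decision $x$ under a distribution $Q$ is $\operatorname{reg}(Q,x)=F_Q(x)-\inf_C F_Q$. Write $Pg$ for $\int g\,dP$ and $\|g\|$ for the norm in $L^2(P)$. Procedures will be compared over the neighborhoods

$$\mathcal N_\nu(c)=\{(1+g/\sqrt\nu)P \mid Pg=0,\ \|g\|\le c,\ |g|\le\sqrt\nu\}.$$

With suprema taken over $Q\in\mathcal N_\nu(c)$, define

$$
\begin{aligned}
R_\nu(c)&=\inf_{\hat{\mathbf x}}\sup_Q E_Q\operatorname{reg}(Q,\hat{\mathbf x}),\\
S_\nu(c)&=\sup_Q E_Q\operatorname{reg}(Q,\mathbf x^\nu),\\
D_\nu(c)&=\sup_Q E_Q[F_Q(\mathbf x^\nu)-\overline{\mathbf h}^\nu(\mathbf x^\nu)].
\end{aligned}
$$

The infimum is over all $C$-valued procedures based on $\nu$ observations. They may be randomized and may depend on $P$ and $c$. The quantity $D_\nu$ is the *disappointment*, the amount by which the true cost of $\mathbf x^\nu$ exceeds its apparent cost. Since $E_Q\min\overline{\mathbf h}^\nu\le\inf F_Q$, one has $R_\nu\le S_\nu\le D_\nu$.

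Our general theorem reverses these inequalities up to a universal constant. Assume the entropy and moment conditions P.1–3 below, which determine a scale $\varepsilon_\nu$ for the regret. Then for all positive $L,c,\eta$ there is a $c'$ such that

$$D_{\lceil L\nu\rceil}(c)\le\kappa(L)\,R_\nu(c')+\eta\,\varepsilon_\nu\quad\text{for all large }\nu. \tag{1.3}$$

Here, with $\gamma=(1+\sqrt5)/2$,

$$
\kappa(L)=\begin{cases}\left(\sqrt{\tfrac12\big(1+\sqrt{1+4L}\big)}-1\right)^{-1}&\text{if } L\le\gamma^3,\\[2mm] \sqrt{\gamma^5/L}&\text{if } L\ge\gamma^3.\end{cases} \tag{1.4}
$$

Thus $\kappa(1)=3.676\ldots$, and $\kappa(L)=1$ at $L=\gamma^5=11.09\ldots$. For every $L$, no smaller constant is valid in all dimensions.

More is true in the setting of [8], expressed by assumptions S.1–2 below. Suppose for the moment that $u$ is Lipschitz and that the covariance $\Sigma$ of $\mathbf w$ is nonsingular, and put $M=\operatorname{ess\,sup}_w\operatorname{tr}(\Sigma\nabla u(w))$. In the limit as $\nu\to\infty$ and then $c\to\infty$,

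$$M/2\le \nu R_\nu(c)\le \nu S_\nu(c)\le M. \tag{1.5}$$

In this sense the sample solution with $2\nu$ observations does at least as well as any procedure with $\nu$. Every pair of values that (1.5) permits for the two middle terms, relative to $M$, can be approached by strongly convex programs with Lipschitz gradients. So a nonlinear $u$ may nearly double the regret of the sample solution alone, or it may nearly double that of every procedure.

The proofs rest on the concavity of the optimal value as a function of the objective, which holds whatever the shape of the problem. If the objective is perturbed by $t$ times a Gaussian error, the expected optimal value is concave in $t$. The disappointment of the sample solution is given by a slope of this function. The regret that no procedure can avoid under a Gaussian prior is one of its increments. Section 2 compares the two and transfers the comparison to sampling. Section 3 gives explicit bounds for directionally differentiable solutions and for multiple solutions, and Section 4 constructs the extremal problems. Estimated constraints, which [8] allows, are not treated, nor are losses other than regret.

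Duchi and Ruan [5] and Davis, Drusvyatskiy and Jiang [3] established local asymptotic minimax theory for constrained and nonsmooth problems, under conditions such as strict complementarity that make $u$ linear. Lam [9] proved a related optimality property of the regret in smooth problems. For directionally differentiable functionals, Hirano and Porter [6] showed that regular estimators do not exist, and Song [13] found minimax estimators for a special class. Closest to our subject, Yang and Yuan [17] study local minimax regret and the sample solution in linear stochastic optimization. A Gaussian problem with the loss used in (2.2) appears there. Chatterjee [2] showed that least squares under a convex constraint is admissible up to a universal constant, although it need not be minimax up to one for squared error. To our knowledge, the dimension-free comparisons (1.3) and (1.5), and their sharpness, are new.

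Some ingredients are classical. Formula (2.1) is an expected value of information [10], the term disappointment follows [12], and its expression as a divergence is Stein's identity [14]. Gaussian smoothing of value functions is used for online regret bounds in [1].

## 2. General Theory

We begin with the Gaussian problem. Let $\mathbf Z$ be standard normal in $\mathbb R^d$, and let $\varphi:\mathbb R^d\to\mathbb R$ be convex and of polynomial growth. The function

$$G_\theta(t)=E\varphi(\theta+t\mathbf Z)$$

is convex and even, hence nondecreasing for $t\ge0$, and it is differentiable for $t>0$. If $\boldsymbol\theta$ is independent of $\mathbf Z$ and has a distribution $\pi$ with moments of all orders, put

$$B(\pi)=E\varphi(\boldsymbol\theta)-E\varphi(\mathbf m),\qquad \mathbf m=E[\boldsymbol\theta\mid\boldsymbol\theta+\mathbf Z]. \tag{2.1}$$

To interpret these quantities, suppose a decision $u$ costs $q(u)-\theta\cdot u$, and let $\varphi(\theta)=\sup_u[\theta\cdot u-q(u)]$. The regret of $u$ is $\varphi(\theta)+q(u)-\theta\cdot u$. Conditioning on the observation shows that every rule based on $\boldsymbol\theta+\mathbf Z$ has average regret at least $B(\pi)$.

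The *plug-in rule* observes $\mathbf X=\theta+\sigma\mathbf Z$ and optimizes as if $\mathbf X$ were $\theta$. When the optimum is attained, it chooses $\nabla\varphi(\mathbf X)$ almost surely. Its expected regret is

$$E[\varphi(\theta)-\varphi(\mathbf X)-\nabla\varphi(\mathbf X)\cdot(\theta-\mathbf X)]=G_\theta(0)-G_\theta(\sigma)+\sigma G_\theta'(\sigma), \tag{2.2}$$

which is at most $\sigma G'_\theta(\sigma)$.

**Proposition 2.1.** *Let $L>0$ and $\sigma=L^{-1/2}$. There is a number $\tau>\sigma$, depending only on $L$, such that for all $d$, $\varphi$ and $\theta$,*

$$\sigma G'_\theta(\sigma)\le\sigma\,\frac{G_\theta(\tau)-G_\theta(\sigma)}{\tau-\sigma}\le\kappa(L)\,B\big(N(\theta,\tau^2I)\big).$$

**Proof.** Put $\bar\tau=\tau^2/\sqrt{1+\tau^2}$. Under the prior $N(\theta,\tau^2I)$, the posterior mean $\mathbf m$ has distribution $N(\theta,\bar\tau^2I)$. Therefore

$$B\big(N(\theta,\tau^2I)\big)=G_\theta(\tau)-G_\theta(\bar\tau). \tag{2.3}$$

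If $\bar\tau\ge\sigma$, convexity of $G_\theta$ gives the stated inequalities with $\sigma/(\tau-\bar\tau)$ in place of $\kappa(L)$. Choose $\tau$ to attain

$$\beta(\sigma)=\max\{\tau-\bar\tau\mid\bar\tau\ge\sigma\}. \tag{2.4}$$

The derivative of $\tau-\bar\tau$ has the sign of $1-\tau^2-\tau^4$. Its unconstrained maximum is thus at $\tau^2=1/\gamma$, where $\bar\tau=\gamma^{-3/2}$ and $\tau-\bar\tau=\gamma^{-5/2}$. This point is feasible when $L\ge\gamma^3$. Otherwise the maximum occurs at $\bar\tau=\sigma$, where $\tau^2/\sigma^2=\frac12(1+\sqrt{1+4L})$. In both cases $\sigma/\beta(\sigma)=\kappa(L)$. □

We return to (1.1). Throughout, $C$ is a Borel subset of a Polish space, $h$ is jointly measurable, and each $h(x,\cdot)$ is $P$-integrable. We suppose that (1.1) has a solution $x^*$, not necessarily unique, and that $\mathbf x^\nu$ is a measurable solution to (1.2). Put

$$r(x)=F_P(x)-F_P(x^*),\qquad k_x=h(x,\cdot)-h(x^*,\cdot)-r(x),$$

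so that $Pk_x=0$. A *bracket* of size $\delta$ is the set of functions lying between two functions whose $L^2(P)$ distance is at most $\delta$.

**Probabilistic Assumptions.**

P.1 The function $r$ is bounded by some $t_0>0$. There are a nondecreasing function $\omega:(0,t_0]\to(0,\infty)$ and an exponent $\alpha\in[0,1)$ such that $\omega(t)/t^\alpha$ is nonincreasing and the class $\{k_x\mid r(x)\le t\}$ has an envelope $H_t$ with $\|H_t\|\le\omega(t)$.

P.2 This class is covered by $N(\delta)$ brackets of size $\delta\omega(t)$, where $N$ does not depend on $t$ and $\int_0^1\sqrt{\log N(\delta)}\,d\delta<\infty$.

P.3 For some $p>\max\{2,1/(1-\alpha)\}$, the function
$$\lambda(t)=(t/\omega(t))^{p-2}\,P(H_t/\omega(t))^p$$
is bounded and tends to $0$ with $t$.

These are conditions of the kind used to obtain rates of convergence for M-estimators [16, Section 3.2]. For large $\nu$, define $\varepsilon_\nu\to0$ by $\omega(\varepsilon_\nu)=\sqrt\nu\,\varepsilon_\nu$. Set

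$$r_\nu(x)=r(x)/\varepsilon_\nu,\qquad f_{\nu,x}=k_x/\omega(\varepsilon_\nu).$$

For $Q=(1+g/\sqrt\nu)P$ we then have

$$[F_Q(x)-F_Q(x^*)]/\varepsilon_\nu=r_\nu(x)+P(gf_{\nu,x}). \tag{2.5}$$

Let $K\ge1$ and $t=\min\{K\varepsilon_\nu,t_0\}$. Because $\omega(t)/t\le\sqrt\nu$, the class $\{f_{\nu,x}\mid r_\nu(x)\le K\}$ has an envelope $H_{\nu,K}$ with

$$\|H_{\nu,K}\|\le K^\alpha,\qquad PH_{\nu,K}^p\le\lambda(t)K^{\alpha p}\nu^{(p-2)/2}. \tag{2.6}$$

The sampling error may be infinite-dimensional, so we approximate it in finitely many coordinates. A *frame* is a sequence of $\mathbb R^d$-valued functions $e_\nu$, with $d$ fixed, whose components are centered and orthonormal in $L^2(P)$, and for which $\sup|e_\nu|=o(\sqrt\nu)$. The index may run through a subsequence, and $d=0$ is allowed. The frame is *$(K,\delta)$-fine* if, for large $\nu$, every $f_{\nu,x}$ with $r_\nu(x)\le K$ lies within $\delta$ of the span of these components. Given a frame, define

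$$a_\nu(x)=P(e_\nu f_{\nu,x}),\qquad \varphi_\nu(\theta)=\sup_{x\in C}[\theta\cdot a_\nu(x)-r_\nu(x)].$$

Bessel's inequality gives $|a_\nu(x)|\le\max\{1,r_\nu(x)\}^\alpha$, and hence

$$0\le\varphi_\nu(\theta)\le|\theta|+|\theta|^{1/(1-\alpha)}. \tag{2.7}$$

If the convex functions $\varphi_\nu$ converge locally uniformly to $\varphi$, we say that the frame *has limit* $\varphi$.

**Lemma 2.2.** *Assume P.1–3 and fix $K\ge1$ and $\delta>0$. Every subsequence has a further subsequence carrying a $(K,\delta)$-fine frame with a limit.*

**Proof.** By P.2, the class $\{f_{\nu,x}\mid r_\nu(x)\le K\}$ has a $\delta/2$-net whose size is independent of $\nu$. By (2.6), we may truncate its members at a suitable level $o(\sqrt\nu)$ and center them, changing them by $o(1)$ in $L^2(P)$. Pass to a subsequence along which their Gram matrices converge. Keep a maximal subfamily with nonsingular limiting Gram matrix, and orthonormalize it. The coefficients remain bounded, and the discarded functions lie within $o(1)$ of the span. This gives a fine frame. By (2.7) and convexity, it has a limit along a further subsequence. □

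The next result bounds the regret of all procedures from below.

**Proposition 2.3.** *Assume P.1–3, and let a frame have limit $\varphi$. Along its subsequence, for every prior $\pi$ with moments of all orders,*

$$\sup_c\liminf_\nu R_\nu(c)/\varepsilon_\nu\ge B(\pi).$$

**Proof.** Suppose first that $\pi$ is supported in $\{|\theta|\le c\}$. For large $\nu$, the distributions $Q_\theta=(1-\theta\cdot e_\nu/\sqrt\nu)P$ with $|\theta|\le c$ belong to $\mathcal N_\nu(c)$. By (2.5),

$$\operatorname{reg}(Q_\theta,x)/\varepsilon_\nu=\varphi_\nu(\theta)+r_\nu(x)-\theta\cdot a_\nu(x).$$

Let $\mathbf m_\nu$ be the posterior mean of $\boldsymbol\theta$ given the sample. Conditioning gives

$$R_\nu(c)/\varepsilon_\nu\ge E\varphi_\nu(\boldsymbol\theta)-E\varphi_\nu(\mathbf m_\nu).$$

Under $P$, the vector $\mathbf Y_\nu=-\nu^{-1/2}\sum_ie_\nu(\mathbf s_i)$ is asymptotically standard normal, and $\nu^{-1}\sum_ie_\nu(\mathbf s_i)e_\nu(\mathbf s_i)^T\to I$ in probability. Both facts follow from $\sup|e_\nu|=o(\sqrt\nu)$. Taylor expansion of the likelihood ratio $\boldsymbol\ell_\nu(\theta)$ therefore yields

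$$\log\boldsymbol\ell_\nu(\theta)=\theta\cdot\mathbf Y_\nu-|\theta|^2/2+o_P(1),$$

uniformly for $|\theta|\le c$. It follows that $(\int\boldsymbol\ell_\nu\,d\pi,\mathbf m_\nu)$ converges in distribution to the corresponding pair in the Gaussian problem. The first component is nonnegative and has mean one, as does its limit, so it is uniformly integrable. Consequently

$$E\varphi_\nu(\mathbf m_\nu)=E_P\Big[\varphi_\nu(\mathbf m_\nu)\int\boldsymbol\ell_\nu\,d\pi\Big]\to E\varphi(\mathbf m).$$

This proves the claim for compactly supported priors.

In general, let $\pi_j$ be $\pi$ conditioned on $\{|\theta|\le j\}$, and let $m_j(X)$ be its posterior mean in the Gaussian problem. With $\mathbf X=\boldsymbol\theta+\mathbf Z$, put $\mathbf w_j=\Pr\{|\boldsymbol\theta|\le j\mid\mathbf X\}$. Then $\mathbf w_j\to1$ and $m_j(\mathbf X)\to\mathbf m$. Jensen's inequality gives $0\le\mathbf w_j\varphi(m_j(\mathbf X))\le E[\varphi(\boldsymbol\theta)\mid\mathbf X]$. Dominated convergence now shows that $B(\pi_j)\to B(\pi)$. □

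For the upper bound, fix $c$ and $L$, and put $\sigma=L^{-1/2}$ and $\mu=\lceil L\nu\rceil$. Draw $\mu$ observations from $Q_\nu=(1+g_\nu/\sqrt\nu)P\in\mathcal N_\nu(c)$, and let $\mathbf P_\mu$ be their empirical distribution. Define

$$\boldsymbol\xi_\nu(x)=\sqrt\nu\,(Q_\nu-\mathbf P_\mu)f_{\nu,x},\qquad \mathbf Z_\nu=\sqrt\nu\,(Q_\nu-\mathbf P_\mu)e_\nu,\qquad\theta_\nu=-P(g_\nu e_\nu).$$

The sample solution $\mathbf x^\mu$ maximizes

$$\boldsymbol\xi_\nu(x)-P(g_\nu f_{\nu,x})-r_\nu(x), \tag{2.8}$$

and its expected disappointment is $\varepsilon_\nu E\boldsymbol\xi_\nu(\mathbf x^\mu)$. Note that $|\theta_\nu|\le c$. Since $\sup|e_\nu|=o(\sqrt\nu)$, the covariance of $e_\nu$ under $Q_\nu$ tends to $I$. Hence $\mathbf Z_\nu$ converges in distribution to $\sigma\mathbf Z$, and by Bernstein's inequality each of its moments is bounded.

**Proposition 2.4.** *Assume P.1–3. Given $c$, $L$, $\tau>\sigma$ and $\eta>0$, there are $K$ and $\delta$ with the following property. If a $(K,\delta)$-fine frame has limit $\varphi$ and $\theta_\nu\to\theta$, then*

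$$\limsup_\nu E\boldsymbol\xi_\nu(\mathbf x^\mu)\le\sigma\,\frac{G_\theta(\tau)-G_\theta(\sigma)}{\tau-\sigma}+\eta.$$

**Proof.** Choose $\alpha'\in(\alpha,1)$ with $p(1-\alpha')>1$. The letter $b$ will denote constants independent of $K$, $\delta$, $Q_\nu$ and the frame. By Proposition A1 of the Appendix,

$$\mathbf V_\nu=\sup_x|\boldsymbol\xi_\nu(x)|/(1+r_\nu(x))^{\alpha'}$$

has $L^p$ norm at most $b$. The expression (2.8) vanishes at $x^*$, so it is nonnegative at $\mathbf x^\mu$. This implies

$$\max\{1+r_\nu(\mathbf x^\mu),\ |\boldsymbol\xi_\nu(\mathbf x^\mu)|\}\le(1+c+\mathbf V_\nu)^{1/(1-\alpha')}. \tag{2.9}$$

The right side is bounded in $L^{p(1-\alpha')}$ and is therefore uniformly integrable.

Define $\varphi^K_\nu$ like $\varphi_\nu$, but with the supremum restricted to $r_\nu(x)\le K$. After passing to a subsequence that realizes the upper limit, we may assume $\varphi_\nu^K\to\varphi^K$ locally uniformly. If $\varphi_\nu(y)>\varphi_\nu^K(y)$, then some $x$ satisfies $y\cdot a_\nu(x)>r_\nu(x)>K$. For $y=\theta+\sigma\mathbf Z$, this event has probability at most $bK^{\alpha'-1}$, by Proposition A1(a) and Markov's inequality. By Fatou's lemma, the same bound holds for the event $\varphi(y)>\varphi^K(y)$.

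Put $\mathbf X_\nu=\theta_\nu+\mathbf Z_\nu$, and let $\mathcal E_\nu$ be the event

$$r_\nu(\mathbf x^\mu)\le K,\qquad\varphi_\nu(\mathbf X_\nu)\le\varphi_\nu^K(\mathbf X_\nu)+\delta.$$

The portmanteau theorem and (2.9) give $\limsup\Pr(\mathcal E_\nu^c)\le bK^{\alpha'-1}$.

On $\{r_\nu\le K\}$, the expression (2.8) differs from $\mathbf X_\nu\cdot a_\nu(x)-r_\nu(x)$ by at most

$$\mathbf U_\nu=c\delta+\sup_{r_\nu(x)\le K}|\boldsymbol\xi_\nu(x)-\mathbf Z_\nu\cdot a_\nu(x)|.$$

On $\mathcal E_\nu$, therefore, $\mathbf x^\mu$ comes within $2\mathbf U_\nu+\delta$ of the supremum defining $\varphi_\nu(\mathbf X_\nu)$. Put $\rho=\tau/\sigma-1$, and use $\mathbf x^\mu$ as a trial point for $\varphi_\nu(\mathbf X_\nu+\rho\mathbf Z_\nu)$. We obtain, on $\mathcal E_\nu$,

$$\boldsymbol\xi_\nu(\mathbf x^\mu)\le\mathbf T_\nu+\mathbf U_\nu+\frac{2\mathbf U_\nu+\delta}{\rho},\qquad\mathbf T_\nu=\frac{\varphi_\nu(\mathbf X_\nu+\rho\mathbf Z_\nu)-\varphi_\nu(\mathbf X_\nu)}{\rho}.$$

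Convexity and (2.7) show that $\mathbf T_\nu\ge\varphi_\nu(\mathbf X_\nu)-\varphi_\nu(\theta_\nu)\ge-b$ everywhere. Thus

$$E\boldsymbol\xi_\nu(\mathbf x^\mu)\le E\mathbf T_\nu+E\big[(b+|\boldsymbol\xi_\nu(\mathbf x^\mu)|)1_{\mathcal E_\nu^c}\big]+(1+2/\rho)E\mathbf U_\nu+\delta/\rho.$$

By (2.7) and the moment bounds on $\mathbf Z_\nu$, the first term converges to $[G_\theta(\tau)-G_\theta(\sigma)]/\rho$. By (2.9), we can choose $K$ so that the upper limit of the second is at most $\eta/2$. Proposition A1(b) then lets us choose $\delta$ so that the remaining terms contribute at most $\eta/2$. □

**Theorem 2.5.** *(Universal Efficiency Bound.) Assume P.1–3. For all positive $L$, $c$ and $\eta$ there is a $c'$ such that, for all large $\nu$,*

$$S_{\lceil L\nu\rceil}(c)\le D_{\lceil L\nu\rceil}(c)\le\kappa(L)R_\nu(c')+\eta\,\varepsilon_\nu.$$

**Proof.** Suppose the second inequality fails. Then along a subsequence there are numbers $c_\nu\to\infty$ and distributions $Q_\nu\in\mathcal N_\mu(c)\subset\mathcal N_\nu(c\sigma)$ with

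$$E\boldsymbol\xi_\nu(\mathbf x^\mu)>\kappa(L)R_\nu(c_\nu)/\varepsilon_\nu+\eta.$$

Take $\tau$ from Proposition 2.1. Take $K$ and $\delta$ from Proposition 2.4, with radius $c\sigma$ and tolerance $\eta/2$. By Lemma 2.2, we may assume that a $(K,\delta)$-fine frame has a limit and that $\theta_\nu\to\theta$.

Write $B=B(N(\theta,\tau^2I))$. By Propositions 2.4 and 2.1, the upper limit of the left side is at most $\kappa(L)B+\eta/2$. By Proposition 2.3, the lower limit of the right side is at least $\kappa(L)B+\eta$. This is a contradiction. □

**Remark 2.6.** The additive error can be absorbed when $\omega$ has the correct order. Suppose there is a $b>0$ such that, for all large $\nu$, some $x$ with $r_\nu(x)\le1$ has $\|f_{\nu,x}\|\ge b$. Any limit $\varphi$ of the one-dimensional frame built from these functions satisfies $\varphi\ge0=\varphi(0)$ and $\varphi(\theta)\ge b\theta-1$. It is not affine, so $B(N(0,1))>0$. Proposition 2.3 and a subsequence argument give $\liminf R_\nu(c')/\varepsilon_\nu>0$ for some $c'$. Hence

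$$\lim_{c'\to\infty}\limsup_{\nu\to\infty}\frac{D_{\lceil L\nu\rceil}(c)}{R_\nu(c')}\le\kappa(L).$$

As with other local minimax theorems, the constant is informative when the normalized minimax regret remains bounded as $c'\to\infty$. The next section identifies two broad classes where it does.

## 3. Explicit Bounds for Stochastic Programs

We first treat regret of order $1/\nu$. Define

$$R_*=\sup_c\liminf_\nu\nu R_\nu(c),\qquad R^*=\sup_c\limsup_\nu\nu R_\nu(c), \tag{3.1}$$

and define $S^*$ and $D^*$ like $R^*$.

**Assumptions for Directionally Differentiable Programs.**

S.1 The set $C\subset\mathbb R^n$ is compact and $r$ is bounded. One has $|k_x(s)-k_{x'}(s)|\le\ell(s)|x-x'|$, where $P\ell^p<\infty$ for some $p>2$. There is a centered random vector $\zeta$, with covariance $\Sigma$, such that $\|k_x-\zeta\cdot(x-x^*)\|=o(|x-x^*|)$.

S.2 The function $v(w)=\sup_{x\in C}[w\cdot(x-x^*)-r(x)]$ has a finite limit $\varphi_0(w)=\lim_{t\downarrow0}t^{-2}v(tw)$ for every $w\in\mathbb R^n$.

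To connect S.2 with [8], suppose $C$ is compact and convex, and $F_P$ is continuously differentiable with unique minimizer $x^*$. The analytical assumptions of [8], imposed on the first-order conditions, imply that minimizers of $F_P(x)-w\cdot x$ have the form $x^*+u(w)+o(|w|)$, with $u$ continuous and positively homogeneous. Their displacements from $x^*$ are subgradients of $v$. Integration along rays gives S.2 with $\nabla\varphi_0=u$.

Write $\zeta=\Lambda e$, where $e$ has $d=\operatorname{rank}\Sigma$ centered orthonormal components, and put $\varphi(\theta)=\varphi_0(\Lambda\theta)$. This function is convex and positively homogeneous of degree two. Its distributional Laplacian is a nonnegative measure. Let

$$M=\|\Delta\varphi\|_\infty,$$

with $M=\infty$ if that measure has no bounded density. When $\Sigma$ is nonsingular and $u$ is Lipschitz, this is the number in (1.5).

**Theorem 3.1.** *(The Factor Two.) Under S.1–2,*

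$$M/2\le R_*\le R^*\le S^*\le D^*\le M.$$

*Moreover, $S^*$ is at most the supremum over $\theta$ of the plug-in risk (2.2) with $\sigma=1$.*

**Proof.** Assumption S.2 along the coordinate axes, together with convexity, gives $v(w)=O(|w|^2)$ near $0$. In the inequality $r(x)\ge w\cdot(x-x^*)-v(w)$, take $w$ to be a small fixed multiple of $x-x^*$. This shows that $r(x)$ is at least a positive multiple of $|x-x^*|^2$. The Lipschitz condition now yields P.1–3 with $\omega(t)=b\sqrt t$, $\alpha=\frac12$ and $N(\delta)=O(\delta^{-n})$. Thus $\varepsilon_\nu=b^2/\nu$.

Truncate $e$ at $\nu^{1/4}$, center it and orthonormalize it. The result is a frame with $e_\nu\to e$ in $L^2(P)$, which by S.1 is $(K,\delta)$-fine for all $K$ and $\delta$. Furthermore,

$$b^2\varphi_\nu(\theta)=\sup_x[\sqrt\nu\,\theta\cdot P(e_\nu k_x)-\nu r(x)]\to\varphi(\theta). \tag{3.2}$$

Indeed, quadratic growth confines the supremum to bounded values of $\sqrt\nu(x-x^*)$, and there $\sqrt\nu P(e_\nu k_x)=\Lambda^T\sqrt\nu(x-x^*)+o(1)$ uniformly. After multiplication by $b^2$, Propositions 2.3 and 2.4 apply with normalization $\nu$ and limit $\varphi$.

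Put $J(\theta)=G'_\theta(1)=E[\mathbf Z\cdot\nabla\varphi(\theta+\mathbf Z)]$. Integration by parts shows that $J$ is the convolution of $\Delta\varphi$ with the standard normal density. In particular, $J$ is continuous. By homogeneity, the convolution with the $N(0,t^2I)$ density is $J(\cdot/t)$, and $G'_\theta(t)=tJ(\theta/t)$. Letting $t\downarrow0$ in the first of these identities shows that $\sup J=M$.

For the lower bound, Proposition 2.3 and (2.3) give

$$R_*\ge B\big(N(\tau\theta,\tau^2I)\big)=\int_{\bar\tau}^{\tau}t\,J(\tau\theta/t)\,dt.$$

As $\tau\to\infty$, we have $\tau/\bar\tau\to1$ and $\tau^2-\bar\tau^2\to1$. The integral thus tends to $J(\theta)/2$, and $R_*\ge M/2$ follows.

For the upper bound, take any $Q_\nu\in\mathcal N_\nu(c)$ and a subsequence with $\theta_\nu\to\theta$. Apply Proposition 2.4 with $L=1$, letting $\eta\downarrow0$ and then $\tau\downarrow1$. The expected disappointment, multiplied by $\nu$, has upper limit at most $J(\theta)$. Hence $D^*\le M$.

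To obtain the expected regret, subtract from the disappointment the bias $\inf F_{Q_\nu}-E\min\overline{\mathbf h}^\nu$. Multiplied by $\nu$, this bias is

$$E\sup_x\nu[\overline{\mathbf h}^\nu(x^*)-\overline{\mathbf h}^\nu(x)]-\sup_x\nu[F_{Q_\nu}(x^*)-F_{Q_\nu}(x)].$$

The second supremum tends to $\varphi(\theta)$, as in (3.2). The first is nonnegative, and by Proposition A1(b) it is at least $b^2\varphi_\nu^K(\mathbf X_\nu)-o_P(1)$ for each $K$. Since $\varphi_\nu^K=\varphi_\nu$ on the ball of radius $\sqrt K$, Fatou's lemma shows that the normalized bias has lower limit at least $G_\theta(1)-G_\theta(0)$. This proves the last assertion. □

The failure of strict complementarity need not cost anything.

**Corollary 3.2.** *(Exact Efficiency.) Assume S.1 with $\Sigma$ nonsingular and $C$ a polytope. Let $F_P$ be twice continuously differentiable with unique minimizer $x^*$. Suppose $A=\nabla^2F_P(x^*)$ is positive definite on the span of the critical cone*

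$$\mathcal K=\{u\in T_C(x^*)\mid\nabla F_P(x^*)\cdot u=0\}.$$

*Let $\Gamma$ be the inverse of the compression of $A$ to that span, extended by zero on its orthogonal complement. Then $R_*=R^*=S^*=\frac12\operatorname{tr}(\Gamma\Sigma)$.*

**Proof.** The second-order sufficient condition gives quadratic growth. Taylor expansion and polyhedrality then give S.2 with $\varphi_0(w)=\max_{u\in\mathcal K}[w\cdot u-\frac12u^TAu]$. The difference

$$\tfrac12w^T\Gamma w-\varphi_0(w)=\min_{u\in\mathcal K}\tfrac12(u-\Gamma w)^TA(u-\Gamma w)$$

is convex and vanishes on a nonempty open set. Therefore $M=\operatorname{tr}(\Gamma\Sigma)$. Convexity of the difference also shows that (2.2) is at most its value for the quadratic function, which is $M/2$. Apply Theorem 3.1. □

When (1.1) has several solutions, the natural order is $\nu^{-1/2}$. Let $X^*$ be the solution set, and let $\mathbf G$ be the centered Gaussian process on $L^2(P)$ with covariance $P(fg)$. Put

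$$W=E\sup_{x\in X^*}\mathbf G(k_x).$$

This is the downward bias in Shapiro's limit distribution for the optimal value [11]. The next theorem shows that it also measures the regret that no procedure can avoid.

**Theorem 3.3.** *(Multiple Solutions.) Let $C$ be compact, let $r$ be bounded and lower semicontinuous, and let $x\mapsto k_x$ be continuous in $L^2(P)$. Suppose $\{k_x\}$ has a finite bracketing entropy integral and an envelope in $L^p(P)$ for some $p>2$. With $\sqrt\nu$ replacing the factor $\nu$ in (3.1),*

$$\gamma^{-5/2}\,W\le R_*\le R^*\le S^*\le D^*\le W.$$

**Proof.** Assumptions P.1–3 hold with $\omega$ equal to a constant $b$ and $\alpha=0$. Let $e$ be an orthonormal basis for the span of a finite net of $\{k_x\}$, and truncate it to a frame as before. A sufficiently fine net gives any required fineness of the frame. By compactness,

$$b\,\varphi_\nu(\theta)\to\varphi(\theta)=\sup_{x\in X^*}\theta\cdot P(ek_x).$$

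Put $W_e=E\varphi(\mathbf Z)$. Conditioning on $\mathbf G(e)$ shows that $W_e\le W$. Dudley's inequality, applied to the residuals of the $k_x$ after projection on the span of $e$, shows that $W_e\to W$ as the mesh of the net tends to zero.

The function $\varphi$ is sublinear. Hence $G_\theta(2)-G_\theta(1)\le W_e$, and Proposition 2.4 gives $D^*\le W$. Also $G_0(t)=tW_e$ for $t\ge0$, so Proposition 2.3 and (2.3) give $R_*\ge(\tau-\bar\tau)W_e$. Take $\tau^2=1/\gamma$ and refine the net. □

## 4. Extremal Problems

All our examples have the form

$$h(x,s)=q(x)-s\cdot x,\qquad P=N(0,I),\qquad x^*=0. \tag{4.1}$$

For $Q_\nu\in\mathcal N_\nu(c)$, the scaled mean $\sqrt\nu\int s\,dQ_\nu$ has norm at most $c$. It can be made to converge to any $\theta$ in that ball by the construction in Proposition 2.3. The scaled sample mean then converges in distribution to $\theta+\mathbf Z$. If $q$ is homogeneous of degree two, the substitution $u=\sqrt\nu\,x$ turns $\nu$ times the regret into the regret of the Gaussian problem. If $q=0$, the same holds with $u=x$ and the factor $\sqrt\nu$.

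By Fatou's lemma, the Gaussian plug-in risk at any $\theta$ is therefore an asymptotic lower bound for the normalized worst-case regret of the sample solution, once $c\ge|\theta|$. In the other direction, the maximal Gaussian risk of any almost everywhere continuous rule is an asymptotic upper bound for the normalized $R_\nu(c)$. To see this, replace decisions of norm greater than $T$ by $0$, choosing $T$ so that norm exactly $T$ has probability zero. Weak convergence applies to the bounded rule. The added risk tends to zero as $T\to\infty$, uniformly for $|\theta|\le c$.

The rule that beats the sample solution is modeled on the James–Stein estimator [7]. Write the parameter as $(\theta_0,\theta)\in\mathbb R\times\mathbb R^d$ and its observation as $(\mathbf X_0,\mathbf X)$. The first coordinate may be absent. Suppose the problem is invariant under orthogonal transformations of $\mathbb R^d$, so that its value function is $\Phi(\theta_0,|\theta|)$, with $\Phi$ convex and even in its second argument. Put

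$$\mathbf y=\frac{\theta\cdot\mathbf X}{|\mathbf X|},\qquad\hat{\mathbf y}=|\mathbf X|-\frac d{|\mathbf X|}.$$

The *radial rule* restricts the last $d$ coordinates of the decision to the line through $\mathbf X$. It solves the resulting two-variable problem with $(\mathbf X_0,\hat{\mathbf y})$ in place of $(\theta_0,\mathbf y)$.

The restriction costs $\Phi(\theta_0,|\theta|)-\Phi(\theta_0,\mathbf y)$. The substitution costs the error of a linearization of $\Phi$ at $(\mathbf X_0,\hat{\mathbf y})$, evaluated at $(\theta_0,\mathbf y)$. If $\Phi$ or its gradient has Lipschitz constant $l$, Proposition A2 shows that the risk is

$$E[\Phi(\theta_0,|\theta|)-\Phi(\theta_0,\mathbf y)]+O(l), \tag{4.2}$$

uniformly in the parameter and in $d\ge6$. The same proposition gives $E|\mathbf y-\bar\tau\sqrt d|=O(1)$ when $|\theta|=\tau\sqrt d$.

**Theorem 4.1.** *(a) For each $L>0$ and each number smaller than $\kappa(L)$, there is a finite-dimensional problem satisfying P.1–3 for which the bound of Theorem 2.5 on $S_{\lceil L\nu\rceil}$ fails with that number in place of $\kappa(L)$.*

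*(b) There are convex programs satisfying the assumptions of Theorem 3.3 for which $R^*/W$ is arbitrarily close to $\gamma^{-5/2}$ while $S^*/W$ is arbitrarily close to $1$.*

**Proof.** (a) Fix $0<\sigma_1<\sigma=L^{-1/2}$ and put $b=\sigma_1\sqrt d$. Take $q(x)=|x|^2/2$. Let $C\subset\mathbb R^d$ consist of the origin and the spheres of radius $2b/j!$, $j\ge1$. Then P.1–3 hold with $\omega(t)$ proportional to $\sqrt t$.

Consider the sample sizes $\nu_j=(j!)^2$. In the coordinates $u=\sqrt{\nu_j}\,x$, one sphere has radius $2b$. All others have radius at least $2bj$ or at most $2b/(j+1)$. The value functions therefore converge locally uniformly to $2b(|\theta|-b)_+$, which is that of the problem whose decisions are $0$ and the sphere of radius $2b$.

By (4.2), for every $c'$,

$$\limsup_j\nu_jR_{\nu_j}(c')\le2b\Big(\sqrt d\,\sup_{\tau\ge0}\big[(\tau-\sigma_1)_+-(\bar\tau-\sigma_1)_+\big]+O(1)\Big).$$

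The expression in square brackets is nondecreasing until $\bar\tau=\sigma_1$, and afterwards equals $\tau-\bar\tau$. Its supremum is thus $\beta(\sigma_1)$, defined in (2.4).

Under $P$, the sample solution based on $\lceil L\nu_j\rceil$ observations selects the sphere of radius $2b$ with limiting probability $\Pr\{\sigma|\mathbf Z|>b\}$. Its normalized regret is then $2b^2$. This probability tends to one as $d\to\infty$. The ratio of the two bounds therefore tends to $\sigma_1/\beta(\sigma_1)$, which tends to $\kappa(L)$ as $\sigma_1\uparrow\sigma$.

(b) Take $q=0$ and $C=\{(x_0,x)\mid x_0\ge0,\ x_0+|x|\le1\}$. Then $\Phi(\theta_0,y)=\max\{\theta_0,|y|\}$ and $W=\sqrt d+O(1)$. Formula (4.2) gives $R^*\le\gamma^{-5/2}\sqrt d+O(1)$. At the parameter $(a\sqrt d,0)$ with $0<a<1$, the plug-in rule has regret $a\sqrt d$ with probability tending to one. Let $d\to\infty$ and then $a\uparrow1$. □

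It remains to examine Theorem 3.1. Its lower bound $M/2$ is the largest of the classical bounds associated with the points where $\varphi$ is twice differentiable, and one might expect some procedure to attain it. The next lemma will show that this is not always possible. The construction hides one large coordinate among the extremes of a random energy model [4].

**Lemma 4.2.** *For every $\eta>0$ there are a dimension $d$, a smooth convex Lipschitz function $\psi$ on $\mathbb R^d$ with $\Delta\psi\le1$, and a prior with moments of all orders, such that $E\psi(\boldsymbol\theta)-E\psi(\mathbf m)>1-\eta$.*

**Proof.** Fix $v>1$ and $0<a<1$. Put $b=\sqrt{2\log d/v}$ and

$$\psi(\theta)=b^{-2}\log\sum_{i=1}^de^{b\theta_i}.$$

With $p_i=e^{b\theta_i}/\sum_je^{b\theta_j}$, we have $\Delta\psi=\sum_ip_i(1-p_i)\le1$. Also, $\psi$ has Lipschitz constant $1/b$ in the maximum norm.

Generate $\boldsymbol\theta$ by drawing from $N(0,(v-1)I)$ and adding $abv$ to an independent, uniformly chosen coordinate $\mathbf i$. Since $\psi(\theta)\ge\theta_i/b$ for every $i$, we have $E\psi(\boldsymbol\theta)\ge av$.

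Let $\mathbf X=\boldsymbol\theta+\mathbf Z$, let $\mathbf p$ be the posterior probability vector of $\mathbf i$, and put $z=1-1/v$. Conditioning first on $\mathbf i$ gives $\mathbf m=z\mathbf X+ab\,\mathbf p$. Hence

$$\psi(\mathbf m)\le\psi(z\mathbf X)+a\max_i\mathbf p_i.$$

The posterior probabilities are ordered like the coordinates of $\mathbf X$. Thus $E\max_i\mathbf p_i$ is the probability that $\mathbf X_{\mathbf i}$ is the largest coordinate. This tends to zero as $d\to\infty$, because the shift is $a\sqrt{2\log d}$ standard deviations and $a<1$.

Jensen's inequality, applied to the remaining coordinates, gives

$$E\psi(z\mathbf X)\le b^{-2}E\log\big(e^{bz\mathbf X_{\mathbf i}}+d\,e^{b^2z^2v/2}\big)\to\max\{zav,\ \tfrac12v(1+z^2)\}=v-1+\frac1{2v}.$$

The lower limit of $E\psi(\boldsymbol\theta)-E\psi(\mathbf m)$ is therefore at least $1-1/(2v)-(1-a)v$. Choose $v$ large, then $a$ close to $1$, and then $d$ large. □

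**Theorem 4.3.** *(The Range of Efficiencies.) Let $\frac12\le a_1\le a_2\le1$ and $\eta>0$. There is a problem (4.1) on a cube $[-1,1]^n$, with $q$ strongly convex, homogeneous of degree two and having a Lipschitz gradient, for which $0<M<\infty$ and*

$$|R_*/M-a_1|<\eta,\qquad|R^*/M-a_1|<\eta,\qquad|S^*/M-a_2|<\eta.$$

*Here the normalization is that of (3.1). In particular, $S^*/R^*$ can be arbitrarily close to $2$.*

**Proof.** It suffices to construct $\varphi$ with the properties required of $q$ and to take for $q$ its convex conjugate. Then S.1–2 hold, and the solution mapping near $0$ is the Lipschitz, positively homogeneous map $\nabla\varphi$. We first approach the three vertices of the triangle of pairs $(a_1,a_2)$.

*The vertex $(\frac12,\frac12)$.* Take $\varphi$ quadratic and apply Corollary 3.2.

*The vertex $(\frac12,1)$.* For a large even integer $k$, let $\varphi(\theta_0,\theta)=\Phi(\theta_0,|\theta|)$, where

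$$\Phi(\theta_0,y)=\tfrac12(\theta_0^k+y^k)^{2/k}+\frac{\theta_0^2+y^2}{2k}.$$

The eigenvalues of $\nabla^2\varphi$ are those of $\nabla^2\Phi$, together with $\Phi_y/y$ repeated $d-1$ times. The supremum of $\Phi_y/y$ is $1+1/k$. For fixed $k$, therefore, $M=(1+1/k)d+O(1)$.

The quantity $|\theta|^2-\mathbf y^2$ is the squared distance from $\theta$ to the line through $\mathbf X$, so it is at most $|\mathbf X-\theta|^2$. Formula (4.2) now gives

$$R^*\le\tfrac12(1+1/k)d+O(1)=M/2+O(1).$$

At the parameter $(a\sqrt d,0)$ with $0<a<1$, homogeneity shows that the plug-in risk divided by $d$ tends to

$$\Phi(a,0)-\Phi(a,1)+\Phi_y(a,1)$$

as $d\to\infty$. This number tends to $(1+a^2)/2$ as $k\to\infty$. Choosing $a$ near $1$, then $k$, then $d$, and using Theorem 3.1, we approach the vertex.

*The vertex $(1,1)$.* Take $\psi$ and its prior from Lemma 4.2. We must make $\psi$ homogeneous. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near $0$. Put

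$$\psi_0=\psi\,\chi(\cdot/T),\qquad\psi_1=\psi_0+\tfrac\delta2|\cdot|^2.$$

Since $\psi$ is Lipschitz, $\nabla^2\psi_0=\chi(\cdot/T)\nabla^2\psi+O(1/T)$ uniformly. For small $\delta$ and then large $T$, we have $\nabla^2\psi_1\succeq(\delta/2)I$ and $\Delta\psi_1\le1+\eta$. By dominated convergence, we may also arrange that $E\psi_1(\boldsymbol\theta)-E\psi_1(\mathbf m)>1-\eta$.

The function $t^2\psi_0(\theta/t)$, extended by zero at $t=0$, is smooth away from the origin and homogeneous of degree two. Its Hessian is therefore bounded. It follows by taking a Schur complement that

$$\Psi(t,\theta)=At^2+t^2\psi_0(\theta/t)+\tfrac\delta2|\theta|^2$$

is strongly convex for large $A$. Put $\varphi(\theta_0,\theta)=\Psi(\rho\theta_0,\theta)$. For small $\rho>0$, we have $M\le1+2\eta$. Fix $\theta_0=1/\rho$ and give $\theta$ the prior above. Proposition 2.3 yields $R_*\ge1-\eta$. Together with Theorem 3.1, this approaches the vertex as $\eta\downarrow0$.

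Finally, take a sum of positive multiples of these three functions in separate groups of variables. The number $M$, the maximal plug-in risk, the risks of product rules and the values $B(\pi)$ of product priors are all additive, and all scale with the multipliers. The upper and lower bounds just obtained therefore add. Suitable multipliers approach any convex combination of the vertices. □

## Appendix

We use the following standard inequalities. Let $\mathcal F$ be a class with envelope $H$, and let $\mathbf M$ be the supremum over $\mathcal F$ of $\sqrt\mu\,|(\mathbf P_\mu-Q)f|$ for a sample from $Q$. With bracketing numbers $N_{[\,]}$ and norms taken under $Q$, put $I(\delta)=\int_0^\delta\sqrt{1\vee\log N_{[\,]}(t)}\,dt$. Up to constants depending only on $p\ge2$,

$$E\mathbf M\lesssim I(\|H\|_2),\qquad\|\mathbf M\|_p\lesssim E\mathbf M+\mu^{1/p-1/2}\|H\|_p. \tag{A.1}$$

See [15, Corollary 19.35] and [16, Theorem 2.14.5]. If all members of $\mathcal F$ have norm less than $\delta$, then by [15, Lemma 19.34],

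$$E\mathbf M\lesssim I(\delta)+\sqrt\mu\,Q\big(H1_{\{H>\sqrt\mu\,b\}}\big),\qquad b=\delta\big/\sqrt{1\vee\log N_{[\,]}(\delta)}. \tag{A.2}$$

Dudley's inequality [16, Corollary 2.2.8] bounds the expected supremum of the increments of a centered Gaussian process, over pairs at distance at most $\delta$, by a universal multiple of the corresponding integral of covering numbers.

**Proposition A1.** *Assume P.1–3. Fix $c$, $L$ and $\alpha'>\alpha$, and use the notation of (2.8).*

*(a) For large $\nu$, the quantities*

$$\Big\|\sup_x\frac{|\boldsymbol\xi_\nu(x)|}{(1+r_\nu(x))^{\alpha'}}\Big\|_p\qquad\text{and}\qquad E\sup_x\frac{|\mathbf Z\cdot a_\nu(x)|}{(1+r_\nu(x))^{\alpha'}}$$

*are bounded independently of $\nu$, $Q_\nu$ and the frame.*

*(b) For every $K\ge1$ and $\eta>0$ there is a $\delta>0$ such that every $(K,\delta)$-fine frame satisfies*

$$\limsup_\nu E\sup_{r_\nu(x)\le K}|\boldsymbol\xi_\nu(x)-\mathbf Z_\nu\cdot a_\nu(x)|\le\eta.$$

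**Proof.** (a) Since $Q_\nu\le2P$, bounds on norms and bracket sizes under $P$ hold under $Q_\nu$ up to a fixed factor. By P.2, (2.6) and (A.1), the supremum of $|\boldsymbol\xi_\nu|$ over $\{r_\nu\le K\}$ has $L^p$ norm $O(K^\alpha)$.

Bessel's inequality gives $|a_\nu(x)-a_\nu(x')|\le\|f_{\nu,x}-f_{\nu,x'}\|$, and $a_\nu(x^*)=0$. Dudley's inequality therefore bounds the expected supremum of $|\mathbf Z\cdot a_\nu|$ over the same set by $O(K^\alpha)$, whatever the dimension of the frame. Multiply these bounds by $K^{-\alpha'}$ and sum over $K=1,2,4,\ldots$.

(b) Choose a $\delta_1$-net of $\{f_{\nu,x}\mid r_\nu(x)\le K\}$ with $m$ members, where $m$ is independent of $\nu$. Let $\Pi$ be the orthogonal projection on the span of the frame. The variable to be bounded is $\sqrt\nu(Q_\nu-\mathbf P_\mu)(f-\Pi f)$, with $f=f_{\nu,x}$. If $f'$ is a net point within $\delta_1$ of $f$, write

$$f-\Pi f=(f-f')-\Pi(f-f')+(f'-\Pi f').$$

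Apply (A.2) to the first term. The envelope term there tends to zero by (2.6) and P.3. What remains is an entropy integral that tends to zero with $\delta_1$.

The supremum arising from the second term is a $\delta_1$-Lipschitz function of $\mathbf Z_\nu$. Since $\mathbf Z_\nu$ converges in distribution with bounded second moments, replacing it by $\sigma\mathbf Z$ changes the expectation by $o(1)$. Dudley's inequality then gives a bound that tends to zero with $\delta_1$, independently of the frame.

The third term contributes at most $\sqrt2\,\sigma m\delta$, by its variance at each net point. Choose $\delta_1$ first and then $\delta$. □

**Proposition A2.** *Let $d\ge6$, $\mathbf X=\theta+\mathbf Z$ and $b^2=|\theta|^2+d$. With $\mathbf y$ and $\hat{\mathbf y}$ as in Section 4, both $E(\hat{\mathbf y}-\mathbf y)^2$ and $E\big|\mathbf y-|\theta|^2/b\big|$ are bounded by an absolute constant.*

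**Proof.** The variable $|\mathbf X|^2$ is chi-squared with $d+2\mathbf j$ degrees of freedom, where $\mathbf j$ is Poisson with mean $|\theta|^2/2$. Hence

$$E|\mathbf X|^{-4}=E\frac1{(d+2\mathbf j-2)(d+2\mathbf j-4)}\le\min\Big\{\frac1{(d-2)(d-4)},\frac1{|\theta|^4}\Big\}=O(b^{-4}).$$

For the second bound in the minimum we used that the denominator is at least $4(\mathbf j+1)(\mathbf j+2)$. Now

$$\hat{\mathbf y}-\mathbf y=\frac{\theta\cdot\mathbf Z+|\mathbf Z|^2-d}{|\mathbf X|},\qquad\mathbf y-\frac{|\theta|^2}b=\frac{\theta\cdot\mathbf Z+(|\theta|^2/b)(b-|\mathbf X|)}{|\mathbf X|}.$$

The first numerator has $L^4$ norm $O(b)$. The second has $L^2$ norm $O(b)$, because $E(b-|\mathbf X|)^2\le b^{-2}\operatorname{var}|\mathbf X|^2\le4$. The Cauchy–Schwarz inequality gives both assertions. □
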